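# Asymptotic Convergence of Constrained Simulated Annealing: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wah and Wang (CP 1999) asserts that *constrained simulated annealing* (CSA) converges to the constrained global minima of any finite problem. We show that it is false as stated: on a problem with four points and one constraint, CSA converges to the constrained global maximum. We then prove a corrected theorem under the original standing assumptions, which include finite spaces, irreducible moves, a sufficiently large maximum multiplier, and logarithmic cooling. Unmodified CSA converges if the nonzero violations of each constraint lie within a factor of two of one another, and the constant two cannot be increased. Convergence holds for every feasible finite problem if either the violations are rescaled or the proposals that lower a multiplier are suitably damped. The proof consists of two elementary lemmas and uses neither spanning trees, generalized simulated annealing, nor strong ergodicity.

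## 1 Problem Definition

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad g(x)\le 0,\quad x\in X, \tag{1}$$

where $X$ is finite, $|X|\ge2$, and $f$ and the components of $h$ and $g$ are arbitrary real functions. Write $z^+=\max(z,0)$. Positive parts and comparisons of vectors are taken componentwise.

**Definition 1.** *The violation vector $v(x)\in[0,\infty)^r$ lists the numbers $|h_i(x)|$ and $g_j(x)^+$. The vector $b$ of largest violations has components $b_i=\max_{x\in X}v_i(x)$.*

**Definition 2.** *A point $x$ is feasible if $v(x)=0$. We assume that such a point exists. The least feasible objective value is $f^\ast$, and $X_{opt}$ is the set of feasible points attaining it.*

**Definition 3.** *A random search $x_0,x_1,\dots$ converges asymptotically to $Y\subseteq X$ if $\Pr(x_t\in Y)\to1$ from every starting state.*

This is the notion of convergence used by Wah and Wang [8], whose Theorem 3 asserts that CSA converges asymptotically to $X_{opt}$. **We do not prove that statement in its original generality, because it is false.** For the problem

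$$\text{minimize } x\quad\text{subject to } x^3(3-x)=0,\quad x\in\{0,1,2,3\}, \tag{2}$$

CSA with nearest-neighbor moves and multipliers $0,1,\dots,\gamma$ converges to $x=3$. This happens for every integer $\gamma\ge1$ and every cooling schedule allowed by the convergence analysis in [8].

In its place we prove convergence under one additional inequality. The inequality holds for unmodified CSA when every nonzero $v_i(x)$ is at least $b_i/2$. It can be enforced on any problem (1) by either of two small changes.

Section 2 discusses earlier work, and Section 3 specifies the algorithm and the standing assumptions. Section 4 proves the corrected theorem. Section 5 proves the counterexample and shows that the added inequality is sharp.

## 2 Previous Work

Annealing methods for (1) differ in whether the weights on the constraints are prescribed in advance or are part of the random state.

### 2.1 Penalty Formulations

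With a fixed, sufficiently large penalty, (1) becomes an unconstrained problem, and the classical theory of annealing applies; see Hajek [4]. Robini, Bresler and Magnin [5] study Metropolis chains in which the penalty weight grows along a prescribed sequence. In both cases, all moves available at a given time are judged by one energy function.

### 2.2 Lagrangian Formulations

CSA [8] moves the multipliers at random. It favors a smaller Lagrangian when it changes $x$ and a larger one when it changes the multipliers, so its Markov chain is in general not reversible.

The argument sketched in [8] first obtains strong ergodicity. It then invokes Trouvé's generalized simulated annealing [6], in which the limiting states minimize a *virtual energy* defined by the spanning trees of Freidlin and Wentzell [3]. Finally, it compares the virtual energies of different states. Section 5 shows that this comparison fails. The convergence claim reappears in [9] and [7]; we have checked our hypotheses against the formulation in [8] only.

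Our proof borrows two ideas. Balance across cuts was used to analyze annealing by Connors and Kumar [2]. Eventual monotonicity of stationary probabilities, as a way to control changes of temperature, comes from Anily and Federgruen [1]. We combine the first with a choice of cuts adapted to the order on the multipliers, and the second with a maximum-principle comparison. No theorem from these papers is assumed.

## 3 Constrained Simulated Annealing (CSA)

**States.** The state space is $S=X\times\Lambda$, where $\Lambda=\Lambda_1\times\dots\times\Lambda_r$ is a product of finite subsets of $[0,\infty)$. Let $\gamma$ be the largest element of $\Lambda$, and put $S_{opt}=X_{opt}\times\{\gamma\}$. We exclude the trivial case $S=S_{opt}$. The Lagrangian is

$$L(x,\lambda)=f(x)+\lambda\cdot v(x).$$

As in [8, Eq. (3)], $\gamma$ is large enough that

$$L(x,\gamma)>f^\ast\qquad\text{for all }x\notin X_{opt}. \tag{3}$$

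**Moves.** An *$x$-move* $(x,\lambda)\to(y,\lambda)$ follows an edge of a fixed connected undirected graph on $X$. A *multiplier move* $(x,\lambda)\to(x,\lambda')$, with $\lambda'\ne\lambda$, changes only coordinates $i$ for which $v_i(x)>0$. It is either *upward* ($\lambda'\ge\lambda$) or *downward* ($\lambda'\le\lambda$).

One may allow all such multiplier moves, as in [8, Eq. (10)], or only some, such as the unit steps of [8, Example 1]. We require two properties.

* **(M1)** If $v_i(x)>0$ and $\lambda_i<\gamma_i$ for some $i$, then there is an upward move from $(x,\lambda)$.
* **(M2)** Every state can be reached from every other by moves.

Both choices just mentioned satisfy (M1), and (M2) is the irreducibility assumed in [8].

**Trials.** At temperature $T$, a move $s\to s'$ is proposed with probability $G(s,s')>0$. Here $G$ is arbitrary and independent of $T$. The move is accepted with probability

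$$A_T(s,s')=\begin{cases}e^{-(L(s')-L(s))^+/T}&\text{for an $x$-move},\\ e^{-(L(s)-L(s'))^+/T}&\text{for a multiplier move}.\end{cases}$$

A rejected move leaves the state unchanged.

**Damping.** We add one parameter $\theta\ge0$. Multiply $G(s,s')$ by $e^{-\theta/T}$ for each downward move, and renormalize the proposal probabilities at $s$. *The case $\theta=0$ is unmodified CSA.*

**Cooling.** Let $N_L$ be the least integer such that $S_{opt}$ can be reached from every state in at most $N_L$ moves. Let $\Delta_L$ be twice the largest value of $|L(s')-L(s)|$ over all moves. Stage $k=1,2,\dots$ consists of $N_L$ trials at temperature $T_k$, where

$$T_k\downarrow0,\qquad T_k\ge\frac{N_L\Delta_L}{\ln(k+1)}. \tag{4}$$

This is the schedule of [8, Theorem 2]. All assumptions of this section remain in force below.

## 4 Asymptotic Convergence of CSA

Let $s_t=(x_t,\lambda_t)$ be the state after $t$ trials, and let $P_T$ be the transition matrix at temperature $T$. By (M2), $P_T$ has a unique stationary distribution $\pi_T$, which is positive.

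Let $\kappa$ be the least value of $G$ on a move. Every state has an $x$-move, so the normalizing sum used in damping lies in $[\kappa,1]$. Hence

$$\begin{aligned}
\kappa A_T(s,s')\le P_T(s,s')&\le A_T(s,s')&&\text{for an $x$-move},\\
\kappa\le P_T(s,s')&\le1&&\text{for an upward move},\\
\kappa e^{-c/T}\le P_T(s,s')&\le\kappa^{-1}e^{-c/T}&&\text{for a downward move},
\end{aligned} \tag{5}$$

where $c=\theta+(\lambda-\lambda')\cdot v(x)$ for the downward move $(x,\lambda)\to(x,\lambda')$.

**Theorem 1.** *In the setting of Section 3, suppose that every downward move $(x,\lambda)\to(x,\lambda')$ satisfies*

$$(\lambda-\lambda')\cdot\big(b-2v(x)\big)\le\theta. \tag{6}$$

*Then $\Pr(s_t\in S_{opt})\to1$ from every starting state. In particular, the search converges asymptotically to $X_{opt}$.*

The proof has two steps: an estimate at a fixed temperature, and a transfer of that estimate to the cooled chain.

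### 4.1 Fixed Temperature

Define

$$\begin{aligned}E(x,\lambda)&=L(x,\lambda)-f^\ast+(\gamma-\lambda)\cdot b\\&=L(x,\gamma)-f^\ast+(\gamma-\lambda)\cdot\big(b-v(x)\big).\end{aligned}$$

The first expression shows that an $x$-move changes $E$ and $L$ by the same amount. The second shows that $E$ is nonincreasing in $\lambda$.

Moreover, $E$ vanishes on $S_{opt}$ and is positive elsewhere. For $x\notin X_{opt}$, positivity follows from (3). For $x\in X_{opt}$ we have $E=(\gamma-\lambda)\cdot b$, and (M2) forces $b_i>0$ whenever $|\Lambda_i|>1$.

**Lemma 1.** *Assume (6), and let $K=|S|^2/\kappa^2$. For all $T>0$, $s\in S$ and $o\in S_{opt}$,*

$$\pi_T(s)\le K^{|S|}e^{-E(s)/T}\,\pi_T(o).$$

*Proof.* Put $u(s)=\pi_T(s)e^{E(s)/T}$, and call $F(s,s')=\pi_T(s)P_T(s,s')$ the *flow* along the move $s\to s'$. For a downward move, (6) gives

$$E(s')-E(s)=(\lambda-\lambda')\cdot(b-v(x))\le c.$$

It therefore follows from (5) that

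$$\begin{aligned}
&\kappa\,u(s)\le F(s,s')\,e^{\max(E(s),E(s'))/T}\le u(s)&&\text{for an $x$-move},\\
&F(s,s')\ge\kappa\,u(s)\,e^{-E(s)/T}&&\text{for an upward move},\\
&F(s,s')\le\kappa^{-1}u(s)\,e^{-E(s')/T}&&\text{for a downward move}.
\end{aligned} \tag{7}$$

Let

$$\bar u(x,\lambda)=\max_{\mu\in\Lambda,\ \mu\ge\lambda}u(x,\mu).$$

We claim that any two consecutive values $\alpha>\alpha'$ of $\bar u$ satisfy $\alpha\le K\alpha'$. This suffices: $\bar u$ takes at most $|S|$ values, and $\bar u(o)=u(o)=\pi_T(o)$, so $u(s)\le\bar u(s)\le K^{|S|}\pi_T(o)$.

Let $D=\{s:\bar u(s)\ge\alpha\}$, a nonempty proper subset of $S$. It is closed under lowering multipliers, and $u\le\alpha'$ outside it. Among the moves entering $D$, choose one of largest flow $\varphi>0$, and let it end at $(x,\lambda)$. Choose a maximal $\mu\ge\lambda$ with $(x,\mu)\in D$. Every state $(x,\mu')$ with $\mu'\ge\mu$ and $\mu'\neq\mu$ lies outside $D$, so $u(x,\mu)\ge\alpha$.

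We now find a move from $(x,\mu)$ that leaves $D$ with flow at least $\kappa^2(\alpha/\alpha')\varphi$.

*Case 1: the entering move is an $x$-move from $(y,\lambda)$.* Since $(y,\lambda)\notin D$, also $(y,\mu)\notin D$. Thus $(x,\mu)\to(y,\mu)$ leaves $D$. Replacing $\lambda$ by $\mu$ does not increase $E$ at either endpoint, so by (7) this move has flow at least $\kappa(\alpha/\alpha')\varphi$.

*Case 2: the entering move is a multiplier move from $(x,\lambda')$.* Since $(x,\lambda')\notin D$, we cannot have $\lambda'\le\mu$. Hence $\gamma_i\ge\lambda'_i>\mu_i\ge\lambda_i$ for some $i$. The entering move is therefore downward and changes coordinate $i$, so $v_i(x)>0$. By (M1) there is an upward move from $(x,\mu)$, and it leaves $D$ by the maximality of $\mu$. By (7), its flow is at least

$$\kappa\alpha\,e^{-E(x,\mu)/T}\ \ge\ \kappa\alpha\,e^{-E(x,\lambda)/T}\ \ge\ \kappa^2(\alpha/\alpha')\varphi.$$

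By stationarity, the total flow out of $D$ equals the total flow into $D$, which is at most $|S|^2\varphi$. Thus $\kappa^2\alpha/\alpha'\le|S|^2$, as claimed. ∎

### 4.2 Decreasing Temperature

The next lemma does not assume (6). It will also serve for the counterexample.

**Lemma 2.** *Let $O\subseteq X\times\{\gamma\}$ be a set that can be reached from every state in at most $N_L$ moves. Let $s$ be a state such that $\pi_T(s)/\pi_T(o)\to0$ as $T\to0$, for every $o\in O$. Then $\Pr(s_t=s)\to0$ from every starting state.*

*Proof.* (a) *After any given time, the chain almost surely visits $O$.* From any state, take a path of at most $N_L$ moves to $O$. Keep only its $x$-moves. At each point $x$ on the way, including the first and last, use (M1) to insert upward moves until all constraints violated at $x$ have maximal multipliers. Every multiplier changed by the old path is now raised to its maximum, so the new path also ends in $O$. It has at most $B=N_L+|\Lambda|$ moves, of which at most $N_L$ are $x$-moves and the rest are upward.

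Group the stages into blocks of $B$. By (4) and (5), whatever the state at the start of block $j\ge1$, the chain follows such a path within that block with probability at least

$$\kappa^Be^{-N_L\Delta_L/T_{jB}}\ge\frac{\kappa^B}{jB+1}.$$

These bounds have an infinite sum, which proves (a).

(b) *A comparison vector.* Define

$$m_T=\Big(\sum_{o\in O}\frac1{\pi_T(o)}\Big)\pi_T.$$

Then $m_TP_T=m_T$, $m_T\ge1$ on $O$, and $m_T(s)\to0$.

Put $\beta=1/T$. The entries of $P_T$ are quotients of finite sums $\sum_jc_je^{\rho_j\beta}$ with real constants $c_j,\rho_j$. By Cramer's rule, so is each coordinate of $m_T$. The derivative of such a quotient is another such sum divided by a square. The sum either vanishes identically or has the sign of its leading term for large $\beta$. Each coordinate of $m_T$ is therefore monotone for small $T$.

Write $P^{(t)}$ and $m^{(t)}$ for $P_T$ and $m_T$ at the temperature of trial $t+1$, and set $d_t=(m^{(t)}-m^{(t+1)})^+$. In each coordinate, the series $\sum_t d_t$ eventually either has zero terms or telescopes along a nonnegative nonincreasing sequence. Hence $\sum_t\|d_t\|_1<\infty$.

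(c) *The comparison.* Let $p_t$ be the distribution of $s_t$, and let $\nu_t=(p_t-m^{(t)})^+$. Since $p_t\le1$, the vector $\nu_t$ vanishes on $O$. Let $Q_t$ be $P^{(t)}$ with the rows indexed by $O$ replaced by zero. The identity

$$p_{t+1}-m^{(t+1)}=(p_t-m^{(t)})P^{(t)}+m^{(t)}-m^{(t+1)}$$

gives $\nu_{t+1}\le\nu_tQ_t+d_t$. Iterating from time $n$ and using $\nu_n\le p_n$, we obtain

$$\|\nu_t\|_1\le\Pr(s_j\notin O\text{ for all }n\le j<t)+\sum_{j\ge n}\|d_j\|_1.$$

Let $t\to\infty$ and then $n\to\infty$. By (a) and (b), $\|\nu_t\|_1\to0$. Thus $p_t(s)\le m^{(t)}(s)+\nu_t(s)\to0$. ∎

*Proof of Theorem 1.* If $s\notin S_{opt}$, then $E(s)>0$. By Lemma 1, we may apply Lemma 2 to $s$ with $O=S_{opt}$. Summing over the finitely many such states proves the theorem. ∎

### 4.3 Meeting the Condition

**Corollary 1.** *In the setting of Section 3, CSA converges asymptotically to $X_{opt}$ in each of the following cases.*

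1. *The algorithm is unmodified ($\theta=0$), and $v_i(x)\ge b_i/2$ whenever $v_i(x)>0$.*
2. *The problem is arbitrary, and $\theta\ge\gamma\cdot b$.*
3. *The problem is arbitrary, $\theta=0$, and each $v_i$ is replaced by $H(v_i)$, where $H(0)=0$ and $1\le H(z)\le2$ for $z>0$. Here (3) and (4) refer to the new Lagrangian.*

*Proof.* In case 1, a downward move changes only coordinates with $v_i(x)>0$, so the left side of (6) is at most zero. In case 2, it is at most $(\lambda-\lambda')\cdot b\le\gamma\cdot b$. In case 3, the feasible set is unchanged and case 1 applies. ∎

Case 1 includes all problems with 0/1 violations, such as clause constraints. Case 2 keeps the Lagrangian, moves, acceptance rule and schedule of [8], and changes only the proposal probabilities.

In case 3 one may take $H(z)=1+z/(1+z)$ for $z>0$, which preserves the order of the violations. On the finitely many values that occur, $H$ agrees with a continuous function vanishing only at zero. The result is therefore a generalized Lagrangian in the sense of [8, Eq. (6)]. It satisfies (3) as soon as every $\gamma_i$ exceeds $\max f-\min f$.

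## 5 Failure of Convergence on a Constrained Problem

**Example 1.** Let $X=\{0,1,2,3\}$, with consecutive integers as neighbors. Let $f(x)=x$, and take one constraint with

$$v(0)=0,\qquad v(1)=a,\qquad v(2)=b,\qquad v(3)=0,\qquad 0<a<b.$$

Let $\Lambda=\{0,1,\dots,\gamma\}$ with $\gamma\ge1$. At the two infeasible points, allow either unit multiplier steps or all multiplier changes. The proposal probabilities $G$ are arbitrary; for instance, they may be uniform.

Here $X_{opt}=\{0\}$, and (3), (M1) and (M2) hold. Indeed, $0$ is the unique minimizer of $L(\cdot,\lambda)$ for every $\lambda\in\Lambda$. ∎

**Theorem 2.** *In Example 1, suppose that $\gamma(b-2a-\theta)>3$. Then $\Pr(x_t=3)\to1$ from every starting state and for every schedule satisfying (4).*

*Proof.* For $\lambda\in\Lambda$, consider the path

$$(0,\lambda)\to(1,\lambda)\to\dots\to(1,0)\to(2,0)\to\dots\to(2,\gamma), \tag{8}$$

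in which the multiplier changes by unit steps. By (5), each move has probability at least $\kappa e^{-w/T}$, where

* $w=1+\lambda a$ for the first move;
* $w=a+\theta$ for each of the $\lambda$ downward moves;
* $w=1$ for $(1,0)\to(2,0)$;
* $w=0$ for each upward move.

These numbers are nonnegative and sum to at most $2+\gamma(2a+\theta)$. Every state $s$ with $x\ne3$ lies on such a path. Applying $\pi_T(s)P_T(s,s')\le\pi_T(s')$ along the rest of the path gives

$$\pi_T(s)\le C\,e^{(2+\gamma(2a+\theta))/T}\,\pi_T(2,\gamma),$$

with $C$ independent of $T$.

Since $3$ is feasible, the only neighbor of $(3,\gamma)$ is $(2,\gamma)$. By stationarity, the two flows between these states are equal. As $L(2,\gamma)-L(3,\gamma)=\gamma b-1>0$, (5) gives

$$\kappa\,\pi_T(2,\gamma)\le e^{-(\gamma b-1)/T}\,\pi_T(3,\gamma).$$

Consequently, for every state $s$ with $x\ne3$,

$$\frac{\pi_T(s)}{\pi_T(3,\gamma)}\le\frac C\kappa\,e^{(3-\gamma(b-2a-\theta))/T}\longrightarrow0.$$

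The reflection $(x,\lambda)\mapsto(3-x,\lambda)$ preserves the set of moves. Hence $(3,\gamma)$, like $(0,\gamma)$, can be reached from every state in at most $N_L$ moves. Lemma 2 with $O=\{(3,\gamma)\}$ completes the proof. ∎

**Example 1 (cont'd).** Problem (2) has $a=2$ and $b=8$. For unmodified CSA, the hypothesis of Theorem 2 reads $4\gamma>3$, which holds for every $\gamma\ge1$. This disproves [8, Theorem 3]. Neither a larger $\gamma$ nor slower cooling restores convergence to $X_{opt}$.

The cause is visible in (8). Coming from $0$, the chain can lower its multiplier cheaply at the slightly infeasible point $1$ before crossing the barrier at $2$. At the feasible point $3$ the multiplier is frozen, so leaving $(3,\gamma)$ requires paying the full penalty.

The faulty step in [8] is the assertion that $W(x^\ast,\gamma)<W(x,\gamma)$ for $x^\ast\in X_{opt}$ and $x\notin X_{opt}$. Here $W(s)$ is the least cost of a spanning tree directed toward $s$, and a move costs $-T\ln A_T$. Take problem (2) with $\gamma=1$.

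* Every tree directed toward $(0,1)$ contains $(3,1)\to(2,1)$, of cost 7, and $(0,0)\to(1,0)$, of cost 1. Thus $W(0,1)\ge8$.
* The path (8) with $\lambda=1$ costs 6. Adding $(2,1)\to(3,1)$, $(3,0)\to(2,0)$ and $(0,0)\to(1,0)$, of costs 0, 0 and 1, gives a spanning tree directed toward $(3,1)$. Thus $W(3,1)\le7$.

The example also shows that (6) is sharp. With unit steps, (6) says exactly that $b-2a\le\theta$. If this holds, Theorem 1 gives convergence to $0$ for every $\gamma$. If it fails, Theorem 2 gives convergence to $3$ for all large $\gamma$. In particular, at $\theta=0$ every ratio $b/a>2$ yields a counterexample. ∎

## 6 Conclusions

For finite problems under the assumptions of Section 3, we have shown the following.

1. The convergence theorem of [8] fails in its stated generality.
2. It holds for unmodified CSA when the nonzero violations of each constraint lie within a factor of two, and no larger factor suffices in general. We do not claim that this condition is necessary for each individual problem.
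3. Rescaling the violations or damping the downward proposals, as in Corollary 1, gives convergence on every feasible finite problem.

These results concern logarithmic cooling. They do not address continuous variables or the experiments with geometric cooling reported in [8].

## References

1. S. Anily and A. Federgruen. Ergodicity in parametric nonstationary Markov chains: an application to simulated annealing methods. *Operations Research*, 35(6):867–874, 1987.
2. D. P. Connors and P. R. Kumar. Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing. *Probability in the Engineering and Informational Sciences*, 2:157–184, 1988.
3. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
4. B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.
5. M. C. Robini, Y. Bresler, and I. E. Magnin. On the convergence of Metropolis-type relaxation and annealing with constraints. *Probability in the Engineering and Informational Sciences*, 16:427–452, 2002.
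6. A. Trouvé. Cycle decompositions and simulated annealing. *SIAM Journal on Control and Optimization*, 34(3):966–986, 1996.
7. B. W. Wah, Y. Chen, and T. Wang. Simulated annealing with asymptotic convergence for nonlinear constrained optimization. *Journal of Global Optimization*, 39:1–37, 2007.
8. B. W. Wah and T. Wang. Simulated annealing with asymptotic convergence for nonlinear constrained global optimization. In *Principles and Practice of Constraint Programming (CP 1999)*, pages 461–475. Springer, 1999.
9. T. Wang. *Global Optimization for Constrained Nonlinear Programming*. Ph.D. thesis, University of Illinois at Urbana-Champaign, 2001.
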